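\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand\fX{\mathfrak X}
\newcommand\cS{\mathfrak S}
\newcommand\R{\mathbb R}
\newcommand\T{\top}
\newcommand\eps{\varepsilon}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cD{\mathcal D}
\newcommand\cN{\mathcal N}
\newcommand\cR{\mathcal R}
\newcommand\ba{\mathbf a}
\newcommand\bb{\mathbf b}
\newcommand\bc{\mathbf c}
\newcommand\be{\mathbf e}
\newcommand\f{\mathbf f}
\newcommand\bu{\mathbf u}
\newcommand\bv{\mathbf v}
\newcommand\bw{\mathbf w}
\newcommand\A{\mathbf A}
\newcommand\B{\mathbf B}
\newcommand\bC{\mathbf C}
\newcommand\D{\mathbf D}
\newcommand\E{\mathbf E}
\newcommand\F{\mathbf F}
\newcommand\bH{\mathbf H}
\newcommand\I{\mathbf I}
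\newcommand\K{\mathbf K}
\newcommand\M{\mathbf M}
\newcommand\N{\mathbf N}
\newcommand\bP{\mathbf P}
\newcommand\Q{\mathbf Q}
\newcommand\bS{\mathbf S}
\newcommand\W{\mathbf W}
\newcommand\X{\mathbf X}
\newcommand\Y{\mathbf Y}
\newcommand\Z{\mathbf Z}
\newcommand\0{\mathbf 0}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{Sharp conditions for the support points\\ of E-optimal experimental designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the method of Harman and Rosa [Statistics \& Probability Letters 147, 83--89, 2019] for removing points that cannot support an $E$-optimal approximate design. Our first condition has the same input as theirs and, apart from a boundary case, removes every point that can be removed on the basis of this input. Our second condition passes that limit by using the support of the current design. In regression models with a simple smallest eigenvalue, it reduces the margin of the test from the order of the square root of the duality gap to the order of the gap itself. It also handles a multiple smallest eigenvalue. For almost every regression model on a finite design space, it recovers the optimal support exactly from any sufficiently efficient design.
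\end{abstract}

\section{Introduction}

Let $\fX$ be a set of $n$ design points, and suppose that a trial at $x\in\fX$ contributes the elementary information matrix $\bH(x)\in\cS^m_+$, $m\ge2$. Here $\cS^m$ is the space of symmetric $m\times m$ matrices and $\cS^m_+$ is its nonnegative definite cone. An approximate design is a probability measure $\xi$ on $\fX$, and its information matrix is
$$
\M(\xi)=\sum_{x\in\fX}\xi(x)\bH(x);
$$
see \citet{puk}. We call the family $(\bH(x))_{x\in\fX}$ a model, and a regression model if $\bH(x)=\f(x)\f^\T(x)$ with $\f(x)\in\R^m$. Eigenvalues are ordered as $\lambda_1(\cdot)\le\dots\le\lambda_m(\cdot)$. A design is $E$-optimal if it maximizes $\lambda_1(\M(\xi))$. We denote the maximum by $\lambda^*$ and assume that $\lambda^*>0$.

Optimal designs usually use few of the $n$ points, and a good suboptimal design can certify that many of the others are redundant. Such deletion methods were developed for $D$-optimality by \citet{Harman03}, \citet{Pronzato03} and \citet{HarmanPronzato}, for the differentiable Kiefer criteria by \citet{Pronzato13}, and for $c$-, $A$- and $L$-optimality by \citet{PronzatoSagnol} and \citet{SagnolPronzato}. Recently, \citet{HendrychEA} gave variable-fixing rules for the binary version of the $E$-optimal problem, in which a selected point cannot have an arbitrarily small weight.

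For approximate $E$-optimal designs, the strongest result known to us is Theorem~1 of \citet{HarmanRosa}. Let $\xi$ be a design with a nonsingular information matrix $\M$, which has eigenvalues $\lambda_i=\lambda_i(\M)$ and orthonormal eigenvectors $\bu_i$. Let $\Z$ and $h$ satisfy
\begin{equation}\label{eZ}
\Z\in\cS^m_+,\qquad \tr(\Z)=1,\qquad \tr(\bH(x)\Z)\le h\quad\text{for all }x\in\fX .
\end{equation}
Then $\lambda_1\le\lambda^*\le h$, and we call $\eps=1-\lambda_1/h$ the gap. Harman and Rosa showed that if $\eps>0$, every support point $x$ of an $E$-optimal design satisfies
\begin{equation}\label{eHR}
g_h(x,y)=\sum_{i=1}^m\frac{\bu_i^\T\bH(x)\bu_i}{(\lambda_i-h)y+\lambda_1}\ge1
\qquad\text{for }0\le y<\bar y:=\frac{\lambda_1}{h-\lambda_1}.
\end{equation}
They build $\Z$ from eigenvectors of $\M$, but their argument applies to any pair \eqref{eZ}, and we allow this in all comparisons.

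Theorem~\ref{tMain} replaces \eqref{eHR} by two conditions. The first implies \eqref{eHR} and is the best possible condition in terms of $\M$, $\Z$, $h$ and $\bH(x)$ (Theorem~\ref{tBest}). Even this condition has two weaknesses. It can retain points at which $\tr(\bH(x)\Z)/h$ falls short of $1$ by a margin of order $\sqrt\eps$. Moreover, when the optimal smallest eigenvalue is multiple, it can retain nearly all of $\fX$ however small $\eps>0$ is. The second condition addresses both weaknesses.
\begin{itemize}
\item In a regression model with a simple smallest eigenvalue, its margin is at most $C\eps$, with an explicit $C$ that does not depend on $n$ (Theorem~\ref{tLinear}).
\item In every model, as $\xi\to\xi^*$ and $\eps\to0$, it removes all points that any method could remove from the support of $\xi^*$ and a bound \eqref{eZ} with a positive gap (Theorem~\ref{tLimit}).
\item In almost every regression model, a closed-form version of it retains exactly the optimal support once $\xi$ is sufficiently efficient (Theorem~\ref{tGeneric}).
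\end{itemize}
The examples in Section~\ref{sEx} show that \eqref{eHR} has none of these three properties.

The second condition encloses the dual solutions in an ellipsoid. This idea was used in linear programming by \citet{Todd} and \citet{Ye}, and it underlies the gap safe rules in sparse regression \citep{NdiayeEA}. Our contribution is the particular ellipsoid, which requires neither strong convexity nor a lower bound on the design weights, and its analysis.

\section{Necessary conditions for support points}

We write $\succeq$ for the Loewner order, $\|\cdot\|_F$ for the Frobenius norm, and $\Y^+$, $\Y^-$ for the positive and negative parts of $\Y=\Y^+-\Y^-\in\cS^m$. A \emph{dual solution} is a matrix $\N\in\cS^m_+$ with $\tr(\N)=1/\lambda^*$ and $\tr(\bH(z)\N)\le1$ for all $z\in\fX$. For an $E$-optimal design $\xi^*$, let $\cN(\xi^*)$ be the larger set obtained by requiring the last inequality only for $z\in\supp\xi^*$. We use the Equivalence theorem in the following form.

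\begin{lemma}\label{lET}
A dual solution exists. If $\xi^*$ is $E$-optimal and $\N\in\cN(\xi^*)$, then $\tr(\bH(z)\N)=1$ for all $z\in\supp\xi^*$, and $(\M(\xi^*)-\lambda^*\I)\N=\0$.
\end{lemma}

\begin{proof}
Theorem 7.21 of \citet{puk} gives $\E\in\cS^m_+$ with $\tr(\E)=1$ and $\tr(\bH(z)\E)\le\lambda^*$ for all $z$, so $\E/\lambda^*$ is a dual solution. The rest follows because equality must hold throughout
$1\ge\tr(\M(\xi^*)\N)=1+\tr((\M(\xi^*)-\lambda^*\I)\N)\ge1$.
\end{proof}

If $\eps=0$, then $\Z/h$ is a dual solution, and all $x$ with $\tr(\bH(x)\Z)<h$ can be removed. Suppose therefore that $\eps>0$, and set
$$
\K_y=(1+y)\M-yh\I,\qquad \bS=\M-(1-\eps)\lambda_1\I .
$$
For $y\ge0$, the matrix $\K_y$ is positive definite exactly when $y<\bar y$. Since $\bS\succeq\eps\lambda_1\I$, for each $t>0$ the formula
\begin{equation}\label{eNorm}
\|\D\|_t^2=\sum_{z\in\fX}\xi(z)\,[\tr(\bH(z)\D)]^2+t\,\tr(\bS\D\bS\D)
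\end{equation}
defines a Euclidean norm on $\cS^m$. Its dual norm is $\nu_t(\A)=\max\{\tr(\A\D):\|\D\|_t\le1\}$. Finally, let
$$
\kappa_t=\max_{z\in\supp\xi}\nu_t(\bH(z)),\qquad
r_t=\eps\Big(\kappa_t+\sqrt{\kappa_t^2+8t}\Big).
$$
We can now state the main theorem.

\begin{theorem}\label{tMain}
Let $\xi$ have a nonsingular information matrix $\M$, and let $\Z$ and $h>\lambda_1$ satisfy \eqref{eZ}. If $x$ supports an $E$-optimal design, then
\begin{equation}\label{eI}
\Gamma(x):=\inf_{0\le y<\bar y}\lambda_m\big(\K_y^{-1}\bH(x)\big)\ge1,
\end{equation}
and, for every $t>0$ and every $\A\succeq\bH(x)$,
\begin{equation}\label{eII}
\frac{\tr(\A\Z)}{h}+r_t\,\nu_t(\A)\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
We first show that \eqref{eI} holds whenever some $\N\in\cS^m_+$ satisfies
\begin{equation}\label{eW}
\tr(\N)\ge1/h,\qquad \tr(\M\N)\le1\le\tr(\bH(x)\N).
\end{equation}
Indeed, \eqref{eW} gives $\tr(\K_y\N)\le(1+y)-y=1$. With $\mu=\lambda_m(\K_y^{-1}\bH(x))\ge0$ we have $\bH(x)\preceq\mu\K_y$, so $1\le\tr(\bH(x)\N)\le\mu$. By Lemma~\ref{lET}, any dual solution satisfies \eqref{eW}, which proves \eqref{eI}.

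Now let $\N$ be a dual solution and let $\N_0=\Z/h$. Each $\X\in\{\N,\N_0\}$ is nonnegative definite, has $\tr(\X)\ge1/h$, and has nonnegative slacks $s_z(\X)=1-\tr(\bH(z)\X)$. Hence
\begin{gather}
\sum_z\xi(z)s_z(\X)=1-\tr(\M\X)\le1-\lambda_1/h=\eps,\label{eSlack}\\
\|\bS^{1/2}\X\bS^{1/2}\|_F\le\tr(\bS\X)\le1-(1-\eps)\lambda_1/h\le2\eps.\label{eMat}
\end{gather}
Put $\D=\N-\N_0$. Two nonnegative definite matrices have a nonnegative inner product, so \eqref{eMat} yields
$$
\tr(\bS\D\bS\D)=\|\bS^{1/2}\N\bS^{1/2}-\bS^{1/2}\N_0\bS^{1/2}\|_F^2\le8\eps^2 .
$$
For $z\in\supp\xi$, the number $|\tr(\bH(z)\D)|$ is at most $s_z(\N)+s_z(\N_0)$, and it is also at most $\kappa_t\|\D\|_t$. Multiplying these two bounds and using \eqref{eSlack}, we obtain
$$
\|\D\|_t^2\le2\eps\kappa_t\|\D\|_t+8t\eps^2,
$$
that is, $\|\D\|_t\le r_t$. Therefore
$$
1=\tr(\bH(x)\N)\le\tr(\A\N)=\tr(\A\N_0)+\tr(\A\D)\le\tr(\A\Z)/h+r_t\nu_t(\A).\qedhere
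$$
\end{proof}

A point that violates either condition can be removed. Condition \eqref{eI} removes every point that \eqref{eHR} removes, because
$$
\lambda_m\big(\K_y^{-1}\bH(x)\big)\le\tr\big(\K_y^{-1}\bH(x)\big)
=\sum_{i=1}^m\frac{\bu_i^\T\bH(x)\bu_i}{(\lambda_i-h)y+\lambda_i}\le g_h(x,y).
$$
The first inequality is strict if $\rank\bH(x)\ge2$. The second is strict unless the columns of $\bH(x)$ lie in the eigenspace of $\lambda_1$. In a regression model, one only has to replace $\lambda_1$ by $\lambda_i$ in the denominators of \eqref{eHR}. The minimization over $y$ remains convex, by the matrix convexity of the inverse.

With $\A=\bH(x)$, condition \eqref{eII} is in closed form, and we call $r_t\nu_t(\bH(x))$ its \emph{margin}. If $\mathbf G$ is the matrix of the quadratic form \eqref{eNorm} in a Frobenius-orthonormal basis of $\cS^m$, and $\ba$ is the coordinate vector of $\A$, then $\nu_t^2(\A)=\ba^\T\mathbf G^{-1}\ba$. For a given $t$, all $n$ points can thus be tested in $O(nm^4+m^6)$ operations. This is more expensive in $m$ than \eqref{eHR}, but still linear in $n$.

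One can also minimize the left-hand side of \eqref{eII} over $\A$, which is a semidefinite program whose size depends only on $m$. That left-hand side is the maximum of $\tr(\A\N)$ over the compact ellipsoid $\cB_t=\{\N\in\cS^m:\|\N-\Z/h\|_t\le r_t\}$. The minimax theorem therefore gives
\begin{equation}\label{eMinimax}
\inf_{\A\succeq\bH(x)}\Big\{\frac{\tr(\A\Z)}h+r_t\nu_t(\A)\Big\}
=\max_{\N\in\cB_t\cap\cS^m_+}\tr(\bH(x)\N).
\end{equation}

A matrix $\Z$ is often supplied by the algorithm that produced $\xi$. Otherwise, it can be computed from $\xi$ by solving the equations of Lemma~\ref{lET} in the least squares sense:
\begin{equation}\label{eLS}
\begin{gathered}
\widehat\N\in\operatorname*{arg\,min}_{\N\in\cS^m}\ \sum_z\xi(z)[1-\tr(\bH(z)\N)]^2+\|(\M-\lambda_1\I)\N\|_F^2,\\
\Z=\widehat\N^+/\tr(\widehat\N^+),\qquad h=\max_x\tr(\bH(x)\Z).
\end{gathered}
\end{equation}
Here $\widehat\N^+\ne\0$, because the objective is at least $1$ for $\N\preceq\0$ and is less than $1$ at small positive multiples of $\bu_1\bu_1^\T$.

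\section{Sharpness of the conditions}

To show that a point cannot be removed on the basis of certain data, we construct a model with the same data in which the point supports an $E$-optimal design. The first lemma lets us stay within regression models. Its proof is the usual rank reduction argument \citep[cf.][]{Pataki}.

\begin{lemma}\label{lRank}
Let $\A,\bP,\Q\in\cS^m_+$. Then $\A$ is a convex combination of finitely many matrices $\f\f^\T$ such that $\f^\T\bP\f=\tr(\A\bP)$ and $\f^\T\Q\f=\tr(\A\Q)$.
\end{lemma}

\begin{proof}
We use induction on $\rank\A$; ranks $0$ and $1$ are trivial. Suppose that the column space $V$ of $\A$ has dimension at least $2$. We claim that there is an indefinite $\D\in\cS^m$ with columns in $V$ such that $\tr(\D\bP)=\tr(\D\Q)=0$. The symmetric matrices with columns in $V$ form a space of dimension at least $3$, so the two equations have a nonzero solution. This solution is indefinite if $\bP+\Q$ is positive definite on $V$. Otherwise, take a nonzero $\bw\in V$ with $\bP\bw=\Q\bw=\0$ and a vector $\ba\in V$ independent of $\bw$, and set $\D=\ba\bw^\T+\bw\ba^\T$.

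The line $\{\A+\beta\D\}$ meets $\cS^m_+$ in a bounded segment containing $\A$. Both endpoints have smaller rank than $\A$ and the same inner products with $\bP$ and $\Q$, so the induction hypothesis applies to them.
\end{proof}

\begin{lemma}\label{lModel}
Let $\cA\subset\cS^m_+$ be finite, let $\bH,\Z\in\cS^m_+$ with $\tr(\Z)=1$, and let $h>0$ satisfy $\tr(\A\Z)\le h$ for all $\A\in\cA\cup\{\bH\}$. Suppose that some $\N\in\cS^m_+$ satisfies
$$
\tr(\N)>1/h,\qquad \tr(\A\N)\le1\le\tr(\bH\N)\quad\text{for all }\A\in\cA .
$$
Then there is a finite set $\cR\subset\cS^m_+$ of matrices of rank at most one, whose convex hull contains $\cA$, with the following property. Each of the models $\cR\cup\{\bH\}$ and $\cA\cup\cR\cup\{\bH\}$ satisfies \eqref{eZ} and has an $E$-optimal design with a positive weight on $\bH$.
\end{lemma}

\begin{proof}
If $\tr(\bH\Z)=h$, let $\N'=\Z/h$. If $\tr(\bH\Z)<h$, let $\N'$ be the point of the segment from $\Z/h$ to $\N$ at which $\tr(\bH\N')=1$. In both cases $\tr(\A\N')\le1=\tr(\bH\N')$ for $\A\in\cA$. The number $\theta=1/\tr(\N')$ equals $h$ in the first case and is less than $h$ in the second. Hence, for a sufficiently small $\alpha>0$, the matrix
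$\B=(\theta\I-\alpha\bH)/(1-\alpha)$
is nonnegative definite and satisfies $\tr(\B\N')=1$ and $\tr(\B\Z)\le h$.

Decompose each matrix in $\cA\cup\{\B\}$ by Lemma~\ref{lRank} with $\bP=\N'$ and $\Q=\Z$, and let $\cR$ consist of all the resulting matrices. Both models satisfy \eqref{eZ}, and each of their information matrices $\M'$ has $\lambda_1(\M')\le\tr(\M'\N')/\tr(\N')\le\theta$. This bound is attained by the design corresponding to $\alpha\bH+(1-\alpha)\B=\theta\I$.
\end{proof}

Theorem~\ref{tMain} removes $x$ if $\Gamma(x)<1$. The next theorem is a converse, which leaves out only the boundary case $\Gamma(x)=1$.

\begin{theorem}\label{tBest}
Let $\M$, $\Z$ and $h$ be as in Theorem~\ref{tMain}, and let $x\in\fX$ have $\Gamma(x)>1$. Then there is a finite model containing $x$, with the same matrix $\bH(x)$, in which $\M$ is the information matrix of a design, $\max_z\tr(\bH(z)\Z)=h$, and $x$ supports an $E$-optimal design. If $\rank\bH(x)=1$, it can be chosen to be a regression model.
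\end{theorem}

\begin{proof}
Write $\bH=\bH(x)$. We claim that some $\E\in\cS^m_+$ of trace $1$ satisfies $\tr(\M\E)<\min\{h,\tr(\bH\E)\}$. If not, the minimax theorem gives $\mu\in[0,1]$ such that
$$
\mu(h\I-\M)+(1-\mu)(\bH-\M)\preceq\0 .
$$
Here $\mu<1$, because $h>\lambda_1$. Thus $\bH\preceq\K_y$ for $y=\mu/(1-\mu)$. For each $\beta\in(0,1)$ we get $\K_{\beta y}=\beta\K_y+(1-\beta)\M\succ\beta\bH$, so $\beta y<\bar y$ and $\Gamma(x)\le1/\beta$. This contradicts $\Gamma(x)>1$ and proves the claim.

Applying Lemma~\ref{lRank} to $\E$ with $\bP=\I$ and $\Q=\M$, we find a unit vector $\bv$ with $\bv^\T\M\bv<\min\{h,\bv^\T\bH\bv\}$. After a small perturbation, we may assume that $\bv\bv^\T\ne\Z$. Then $\Z$ does not vanish on the orthogonal complement of $\bv$, so some $\bc\perp\bv$ has $\bc^\T\Z\bc=h$. Apply Lemma~\ref{lModel} with $\cA=\{\M,\bc\bc^\T\}$ and $\N=\bv\bv^\T/(\bv^\T\M\bv)$. The model $\cR\cup\{\bH\}$ has the required properties.
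\end{proof}

Any substantial gain over \eqref{eI} must therefore come from additional information. The remaining results describe the gain achieved by \eqref{eII}, beginning with a simple smallest eigenvalue.

\begin{theorem}\label{tLinear}
In a regression model, let $\xi$, $\Z$ and $h$ be as in Theorem~\ref{tMain}. Put $L=\max_x\|\f(x)\|^2/\lambda_1$ and $\gamma=\lambda_2/\lambda_1-1$, and suppose that $\eps\le\gamma/(64L^2)$. Then, for $t=L^2/\gamma^2$, the margin of \eqref{eII} is at most $C\eps$ at every $x\in\fX$, where
$$
C=32L+12L^{3/2}/\gamma .
$$
In particular, every $x$ with $\f^\T(x)\Z\f(x)<(1-C\eps)h$ can be removed.
\end{theorem}

\begin{proof}
Condition \eqref{eII} with $\A=\bH(x)$ is unchanged when all elementary information matrices and $h$ are multiplied by the same positive number, so let $\lambda_1=1$. Write $\bu=\bu_1$ and $\f_z=\f(z)$. We have $L\ge\tr(\M)\ge2+\gamma$, and therefore
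$$
h-1=\frac{\eps}{1-\eps}\le\frac{\gamma}{32L^2}\le\frac1{32L}.
$$
From $h\ge\tr(\M\Z)\ge1+\gamma(1-\bu^\T\Z\bu)$ we get
$$
\|\Z-\bu\bu^\T\|_F^2\le2(1-\bu^\T\Z\bu)\le\frac{2(h-1)}\gamma\le\frac1{16L^2}.
$$
Thus $|(\bu^\T\f_z)^2-\f_z^\T\Z\f_z|\le1/4$ for all $z\in\fX$, and in particular $(\bu^\T\f_z)^2\le2$. The numbers $d_z=h-\f_z^\T\Z\f_z$ are nonnegative, and $\sum_z\xi(z)d_z\le h-1$. Since $(\bu^\T\f_z)^2\ge3/4-d_z$, every $\ba\in\R^m$ satisfies
\begin{equation}\label{eLower}
\sum_z\xi(z)(\bu^\T\f_z)^2(\ba^\T\f_z)^2\ge\tfrac34\ba^\T\M\ba-(h-1)L\|\ba\|^2\ge\tfrac12\|\ba\|^2 .
\end{equation}

Write $\D\in\cS^m$ as $\D=\frac12(\bu\ba^\T+\ba\bu^\T)+\B$, where $\B=(\I-\bu\bu^\T)\D(\I-\bu\bu^\T)$. Then
\begin{equation}\label{eSplit}
\f_z^\T\D\f_z=(\bu^\T\f_z)(\ba^\T\f_z)+\f_z^\T\B\f_z,\qquad|\f_z^\T\B\f_z|\le L\|\B\|_F .
\end{equation}
The eigenvalues of $\bS$ belonging to $\bu_2,\dots,\bu_m$ are at least $\gamma$, so $t\tr(\bS\D\bS\D)\ge L^2\|\B\|_F^2$. By \eqref{eLower}, \eqref{eSplit} and the triangle inequality,
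$$
\frac{\|\ba\|}{\sqrt2}\le\Big(\sum_z\xi(z)(\f_z^\T\D\f_z)^2\Big)^{1/2}+L\|\B\|_F\le\sqrt2\,\|\D\|_t .
$$
Hence $\|\ba\|\le2\|\D\|_t$, and also $L\|\B\|_F\le\|\D\|_t$. Substituting into \eqref{eSplit} gives $\nu_t(\bH(z))\le2\sqrt{2L}+1\le4\sqrt L$ for all $z\in\fX$. Consequently $r_t\le\eps(2\kappa_t+\sqrt{8t})\le\eps(8\sqrt L+3L/\gamma)$, and the margin is at most $4\sqrt L\,r_t\le C\eps$.
\end{proof}

We now allow any multiplicity. For an $E$-optimal design $\xi^*$, let
$$
\cD(\xi^*)=\{\D\in\cS^m:(\M(\xi^*)-\lambda^*\I)\D=\0,\ \tr(\bH(z)\D)=0\text{ for }z\in\supp\xi^*\}.
$$
Every $\D\in\cD(\xi^*)$ has trace zero, because $\lambda^*\tr(\D)=\tr(\M(\xi^*)\D)=0$. We call $\xi^*$ \emph{regular} if $\cD(\xi^*)=\{\0\}$. This is a nondegeneracy condition in the sense of \citet{AlizadehEA}. It always holds if $\lambda^*$ is a simple eigenvalue of $\M(\xi^*)$.

\begin{theorem}\label{tLimit}
Let $(\xi_j,\Z_j,h_j)$ be a sequence of triples as in Theorem~\ref{tMain}, with gaps $\eps_j\to0$ and with $\xi_j$ converging to an $E$-optimal design $\xi^*$. Use $t=1/\eps_j$ for the $j$th triple, and let $x\in\fX$.
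\begin{enumerate}
\item[(a)] If $\tr(\bH(x)\N)<1$ for all $\N\in\cN(\xi^*)$, then for every sufficiently large $j$, condition \eqref{eII} fails for some $\A\succeq\bH(x)$.
\item[(b)] Otherwise, let $\Z$ and $h>\lambda^*$ be any pair satisfying \eqref{eZ}. There is a model satisfying \eqref{eZ}, with the same matrices at $x$ and on $\supp\xi^*$, in which $x$ supports an $E$-optimal design. It is a regression model if the original one is.
\item[(c)] If $\xi^*$ is regular, then the dual solution $\N^*$ is unique, $\Z_j/h_j\to\N^*$, and the margin is $O(\sqrt{\eps_j})$. Hence the choice $\A=\bH(x)$ eventually removes $x$ whenever $\tr(\bH(x)\N^*)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We omit the index $j$ from $\lambda_1$, $\bS$, $t$, $\kappa_t$ and $r_t$. Both $\lambda_1$ and $h_j$ tend to $\lambda^*$, so the sequence $\Z_j/h_j$ is bounded and its limit points are dual solutions. Using $\bS\succeq\eps_j\lambda_1\I$ twice, we get
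\begin{equation}\label{eQ}
\|\D\|_t^2\ge q_j(\D):=\sum_z\xi_j(z)[\tr(\bH(z)\D)]^2+\lambda_1\tr(\D\bS\D)\ge\eps_j\lambda_1^2\|\D\|_F^2 .
\end{equation}
Since $\bS\to\M(\xi^*)-\lambda^*\I$, the quadratic forms $q_j$ converge to a nonnegative quadratic form $q$ whose null space is $\cD(\xi^*)$.

(a) By \eqref{eQ}, $\kappa_t=O(\eps_j^{-1/2})$, and so $r_t=O(\sqrt{\eps_j})$. Suppose that, for infinitely many $j$, \eqref{eII} holds for all $\A\succeq\bH(x)$. For these $j$, \eqref{eMinimax} provides $\N_j\in\cS^m_+$ with $\tr(\bH(x)\N_j)\ge1$ such that $\D_j=\N_j-\Z_j/h_j$ has $\|\D_j\|_t\le r_t$. By \eqref{eQ}, the matrices $\D_j$ are bounded and $q_j(\D_j)\to0$. Along a subsequence, $\N_j$ therefore converges to some $\N\in\cS^m_+$ that is the sum of a dual solution and an element of $\cD(\xi^*)$. Such an $\N$ belongs to $\cN(\xi^*)$, and $\tr(\bH(x)\N)\ge1$, contrary to the assumption.

(b) Some $\N\in\cN(\xi^*)$ has $\tr(\bH(x)\N)\ge1$, and $\tr(\N)=1/\lambda^*>1/h$. Apply Lemma~\ref{lModel} with $\bH=\bH(x)$ and $\cA=\{\bH(z):z\in\supp\xi^*\}$.

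(c) By Lemma~\ref{lET}, any two dual solutions differ by an element of $\cD(\xi^*)=\{\0\}$. This gives uniqueness and the convergence of $\Z_j/h_j$. The form $q$ is positive definite, so by \eqref{eQ} the numbers $\nu_t(\bH(z))$, $z\in\fX$, remain bounded. Thus $\kappa_t=O(1)$ and $r_t=O(\sqrt{\eps_j})$.
\end{proof}

The orders of the margins in Theorems~\ref{tLinear} and~\ref{tLimit}(c) cannot be improved in general by a method with the same input as \eqref{eII}. For the order $\eps$, let $\xi$ be $E$-optimal on its own support, and let $\Z/\lambda_1$ be a dual solution of that restricted problem. Lemma~\ref{lModel}, with $\cA=\{\bH(z):z\in\supp\xi\}$ and $\N=\Z/\lambda_1$, shows that no $x$ with $\tr(\bH(x)\Z)/h\ge1-\eps$ can be removed.

For the order $\sqrt\eps$, take the regressors $(\cos\varphi,\sin\varphi,1)^\T$, $\varphi\in\{0,\pm2\pi/3\}$. The uniform design on them is $E$-optimal and regular, with $\lambda_1=1/2$. Let $\Z=\mathrm{diag}(1,1,0)/2$ and $1/h=2(1-\eps)$, where $0<\eps\le1/4$. Define $\N\in\cS^3_+$ by
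$$
(1+\eps)\,\f^\T\N\f=f_1^2+f_2^2+\sqrt\eps\,(f_1^2-f_2^2-f_1f_3)+\eps f_3^2 .
$$
Then $\tr(\N)>1/h$, and $\f^\T\N\f=1$ at the three regressors and at $\f=(\rho,0,0)^\T$, where $\rho^2=(1+\eps)/(1+\sqrt\eps)$. By Lemma~\ref{lModel}, a point with this last regressor cannot be removed, although $\f^\T\Z\f/h\le1/(1+\sqrt\eps)$.

Our last theorem shows that the closed-form test typically finds the support exactly. Nondegeneracy and strict complementarity are known to be generic in semidefinite and convex optimization \citep{AlizadehEA,DrusvyatskiyLewis}. Regression models are a structured subclass of these problems, so we give a direct proof, based on the parametrization of \citet{Minty}.

\begin{theorem}\label{tGeneric}
Let $n\ge m$. For Lebesgue-almost every $\F=(\f(x))_{x\in\fX}\in\R^{m\times n}$ there is $\delta>0$ with the following property. Let $\xi$ be any design with $\lambda_1(\M(\xi))>\lambda^*-\delta$, and compute $\Z$ and $h$ by \eqref{eLS}. Then \eqref{eII}, with $\A=\bH(x)$ and $t=1/\eps$, holds if and only if $x$ supports an $E$-optimal design. (If $\eps=0$, the margin is taken to be zero.)
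\end{theorem}

\begin{proof}
Almost every $\F$ has rank $m$, so that $\lambda^*>0$. Write $\f_x=\f(x)$. For $\bC\in\cS^m$ and $\bb\in\R^n$, consider the system
\begin{equation}\label{eKKT}
\sum_xc_x\f_x\f_x^\T-\W=\bC,\quad \f_x^\T\N\f_x+s_x=b_x,\quad \N\W=\0,\quad c_xs_x=0
\end{equation}
in the unknowns $\N,\W\in\cS^m_+$ and $c_x,s_x\ge0$, $x\in\fX$. Call a solution strict if $\rank\N+\rank\W=m$ and $c_x+s_x>0$ for all $x$.

\emph{Step 1. For almost every $\F$, all solutions with $\bC=\I$ and $b_x\equiv1$ are strict.}
Every solution has the form $\N=\Y^+$, $\W=\Y^-$, $c_x=\tau_x^+$, $s_x=\tau_x^-$ for some $(\Y,\tau)\in\cS^m\times\R^n$. It is non-strict exactly when $(\Y,\tau)$ lies in the null set given by $\det(\Y)\prod_x\tau_x=0$. For fixed $\F$, the first two equations in \eqref{eKKT} express $(\bC,\bb)$ as a Lipschitz function of $(\Y,\tau)$. A Lipschitz map of a Euclidean space into itself takes null sets to null sets. Hence the pairs $(\bC,\bb)$ that admit a non-strict solution form a null set.

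The set of all triples $(\F,\bC,\bb)$ that admit a non-strict solution is a projection of a closed set, so it is measurable. By Fubini's theorem, we can fix $\bC\succ\0$ and $\bb>\0$ such that all solutions are strict for almost every $\F$. The substitution
\begin{gather*}
\f_x'=b_x^{-1/2}\bC^{-1/2}\f_x,\qquad c_x'=b_xc_x,\qquad s_x'=s_x/b_x,\\
\N'=\bC^{1/2}\N\bC^{1/2},\qquad \W'=\bC^{-1/2}\W\bC^{-1/2}
\end{gather*}
is a bijection onto the solutions for $\F'$ with right-hand sides $\I$ and $1$, and it preserves strictness. Since $\F\mapsto\F'$ is an invertible linear map, Step 1 follows. Fix such a model for the rest of the proof.

\emph{Step 2. Every $E$-optimal design $\xi^*$ is regular, and a dual solution $\N$ has $\f_x^\T\N\f_x<1$ for $x\notin\supp\xi^*$.}
By Lemma~\ref{lET}, $\N$ solves \eqref{eKKT} together with $\W=\M(\xi^*)/\lambda^*-\I$, $c_x=\xi^*(x)/\lambda^*$ and $s_x=1-\f_x^\T\N\f_x$. Strictness gives the second assertion.

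Suppose that $\0\ne\D\in\cD(\xi^*)$. Replacing $\N$ by $\N+\beta\D$ and $s_x$ by $s_x-\beta\f_x^\T\D\f_x$ preserves all the equations in \eqref{eKKT}. Since $\tr(\D)=0$, there is a largest $\beta\ge0$ for which the nonnegativity constraints also hold. The corresponding solution is strict. Thus $\N+\beta\D$ is positive definite on the null space of $\W$, which contains the columns of $\D$, and the slacks outside $\supp\xi^*$ are positive. The slacks on $\supp\xi^*$ do not depend on $\beta$. Hence $\beta$ can be increased, a contradiction.

\emph{Step 3. Exact recovery.}
Support points always satisfy \eqref{eII}. If no suitable $\delta$ existed, there would be a point $x$ that supports no $E$-optimal design but satisfies \eqref{eII} along a sequence $\xi_j$ with $\lambda_1(\M(\xi_j))\to\lambda^*$. We may assume that $\xi_j$ converges to an $E$-optimal design $\xi^*$. By Step 2, the objective in \eqref{eLS} converges to a strictly convex quadratic function, which vanishes at the dual solution $\N^*$. Therefore $\widehat\N_j\to\N^*$, $\Z_j/h_j\to\N^*$ and $\eps_j\to0$. By Theorem~\ref{tLimit}(c), the margins tend to zero. The left-hand side of \eqref{eII} thus tends to $\f_x^\T\N^*\f_x<1$, a contradiction.
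\end{proof}

\section{Examples}\label{sEx}

The following comparisons are analytical; we make no claims about running times. To show that a point is retained by \eqref{eI}, and hence by \eqref{eHR}, we exhibit a matrix $\N$ satisfying \eqref{eW}.

\begin{example}[A simple eigenvalue]
Let $\f(x)=(1,x,x^2)^\T$, and let $\fX\subset[-1,1]$ be any finite set containing $0$, $\pm1/\sqrt2$ and $\pm1$. Let $\xi^*$ have weights $1/5,3/5,1/5$ at $-1,0,1$. Its information matrix has eigenvalues $1/5,2/5,6/5$, and the first eigenvector is $\bu=(1,0,-2)^\T/\sqrt5$. The pair $\Z=\bu\bu^\T$, $h=1/5$ satisfies \eqref{eZ}, so $\xi^*$ is $E$-optimal and this $h$ is the smallest possible.

Take $\xi=(1-\eps)\xi^*+\eps\eta$, where $\eta$ is uniform on $\pm1/\sqrt2$. Then $\bu_1=\bu$, $\lambda_1=(1-\eps)/5$ and $\gamma\ge1$, and the gap is $\eps$. For small $\eps$, Theorem~\ref{tLinear} retains only points with $4x^2(1-x^2)=O(\eps)$, uniformly in $\fX$.

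On the other hand, put $\bw=(2,0,1)^\T/\sqrt5$, $\sigma=\eps/9$, $\bv=\sqrt{1-\sigma}\,\bu+\sqrt\sigma\,\bw$ and $\N=5\bv\bv^\T$. Since $\bw^\T\M\bw\le9/5$, we have $\tr(\M\N)\le1-\eps+9\sigma=1$. Moreover,
$$
\sqrt5\,\bv^\T\f(x)=\sqrt{1-\sigma}\,(1-2x^2)+\sqrt\sigma\,(2+x^2)\ge1+\sqrt\sigma-2x^2 .
$$
Thus \eqref{eHR} and \eqref{eI} retain every $x$ with $x^2\le\sqrt\eps/6$. The neighbourhood of $0$ that they retain has length of order at least $\eps^{1/4}$, compared with $O(\eps^{1/2})$ for \eqref{eII}.
\end{example}

\begin{example}[A multiple eigenvalue]
In any regression model with a dual solution $\N^*$, let $\bv=\sum_i\pm(\bu_i^\T\N^*\bu_i)^{1/2}\bu_i$ with arbitrary signs. Then $\N=\bv\bv^\T$ has $\tr(\N)=\tr(\N^*)$ and $\tr(\M\N)=\tr(\M\N^*)$. So, for every $\xi$, $\Z$ and $h>\lambda_1$, conditions \eqref{eHR} and \eqref{eI} can remove only points with
\begin{equation}\label{eCross}
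\sum_{i=1}^m(\bu_i^\T\N^*\bu_i)^{1/2}\,|\bu_i^\T\f(x)|<1 .
\end{equation}

Now let $\f(x)=x$, and let $\fX$ be a fine finite net of the unit ball of $\R^m$ that contains the $m^2$ vectors $\be_i$ and $(\be_i\pm\be_j)/\sqrt2$, $i<j$. The uniform design $\xi^*$ on these vectors has $\M(\xi^*)=\I/m$. It is $E$-optimal and regular, with $\N^*=\I$. The region \eqref{eCross} is then a cross-polytope of volume $2^m/m!$. This is about $5\%$ of the volume of the ball for $m=5$, and about $0.011\%$ for $m=10$. The dual solutions of slightly perturbed models are close to $\I$, so \eqref{eHR} and \eqref{eI} fail to recover the support on an open set of models, in contrast to Theorem~\ref{tGeneric}.

For comparison, take $\xi=(1-\delta)\xi^*+\delta\eta$ with any design $\eta$ and $0<\delta<1$, and let $\Z=\I/m$ and $h=1/m$. Then $\eps\le\delta$, and summing over the $m^2$ vectors gives $\|\D\|_t^2\ge(1-\delta)m^{-2}\|\D\|_F^2$. Hence $\nu_t(\bH(x))\le m/\sqrt{1-\delta}$ for all $x$. With a small enough $t$, condition \eqref{eII} removes every point with
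$$
\|x\|^2<1-\frac{2m^2\delta}{1-\delta}.
$$
\end{example}

\begin{example}[A non-regular problem]
Consider the full quadratic response surface model in $k\ge3$ factors, with regressors $1$, $x_i$, $x_i^2$ and $x_ix_j$, $i<j$, on a finite set $\fX$ with $\{0,\pm1\}^k\subseteq\fX\subset[-1,1]^k$. Define $\xi^*$ by letting $x_1^2,\dots,x_k^2$ be Bernoulli$(2/5)$ variables, drawn independently with probability $5/6$ and set equal to one common draw with probability $1/6$, and by attaching independent uniform signs. Its support is $\{0,\pm1\}^k$, the mean of $x_i^2=x_i^4$ is $2/5$, and the mean of $x_i^2x_j^2$ is $1/5$. A symmetric design with these moments is $E$-optimal, with $\lambda^*=1/5$ \citep[Theorem 3.1]{DetteGrigoriev}.

For a coefficient vector $\theta$, the quadratic form of $5\M(\xi^*)-\I$ is $(2\theta_0+\sum_i\theta_{ii})^2+\sum_i\theta_i^2$. The eigenspace of $\lambda^*$ is therefore spanned by the coefficient vectors of the polynomials $\phi_i=1-2x_i^2$ and $x_ix_j$. Let $\bP$ be the orthogonal projector onto it, and let $\sigma=\sum_ix_i^2$. Then
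\begin{align*}
\|\bP\f(x)\|^2&=\sum_{i<j}x_i^2x_j^2+\sum_ix_i^4+1-\frac{(2+\sigma)^2}{k+4}\\
&\ge\frac{\sigma^2}2+1-\frac{(2+\sigma)^2}7=\frac15+\frac5{14}\Big(\sigma-\frac45\Big)^2 .
\end{align*}
For $\xi=\xi^*$ and any $h>1/5$, the matrix $\N=5\bv\bv^\T$ with $\bv=\bP\f(x)/\|\bP\f(x)\|$ thus satisfies \eqref{eW}. Conditions \eqref{eHR} and \eqref{eI} remove no point at all.

To apply Theorem~\ref{tLimit}(a), let $\N\in\cN(\xi^*)$. By Lemma~\ref{lET}, $\f^\T(x)\N\f(x)$ is a nonnegative definite quadratic form in the $\phi_i$ and the $x_ix_j$, and it equals $1$ on $\{0,\pm1\}^k$. Let $a_{ij}$ and $b_{ij}\ge0$ be its coefficients of $\phi_i\phi_j$ and $(x_ix_j)^2$. Averaging over sign changes of the $x_i$ gives
$$
\sum_{i\le j}a_{ij}\phi_i\phi_j+\frac14\sum_{i<j}b_{ij}(1-\phi_i)(1-\phi_j)=1\qquad\text{for all }\phi\in\{\pm1\}^k .
$$
The terms linear in $\phi$ force all $b_{ij}$ to vanish. By nonnegative definiteness, the form then does not involve the $x_ix_j$. The remaining terms give $a_{ij}=0$ for $i<j$ and $\sum_ia_{ii}=1$. So $\f^\T(x)\N\f(x)$ is a convex combination of the numbers $(1-2x_i^2)^2$. Consequently, as $\xi\to\xi^*$ and $\eps\to0$, condition \eqref{eII} removes every point that has no coordinate in $\{0,\pm1\}$. On a grid with $\ell$ levels per factor, at most the fraction $3k/\ell$ of the points remains.
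\end{example}

\end{document}
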